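# IDENTIFICATION AND MINIMAX RATES IN DATA ENVELOPMENT ANALYSIS WITH INDEPENDENT MEASUREMENT ERRORS OF UNKNOWN DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Data Envelopment Analysis with a compact, possibly infinite set of Decision-Making Units is studied when every input and output is observed with a multiplicative error. The errors are independent of each other and of the unit, and their distributions are unknown. The Pareto frontier, measured relative to its ideal point, is shown to be identified with no further assumption. If the errors have mean one and two criteria each have a unique best unit, the true technology is the smallest one compatible with the data, and this identifies the CCR scores.

Put $\rho_n=(\log\log n)^2/\log n$. Under a polynomial lower bound on the local mass of the units, the normalized DEA frontier is estimated at rate $\rho_n^2$ and the normalized free disposal frontier at rate $\rho_n$. For mean-one errors of bounded variance, the scores themselves are estimated at rate $\rho_n^{2\beta}$, where $\beta\in(0,1]$ measures how sharply the best units stand out. Under mild conditions on the class constants, all three rates are minimax.

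**Key Words**

Data Envelopment Analysis; Multicriteria Programming; Semi-infinite Programming; Measurement Error; Deconvolution

## 1. Introduction

The CCR ratio model [2] rates a decision-making unit (DMU) against finitely many observed units. Charnes, Cooper and Wei [1] placed these units in a compact, possibly infinite set and related DEA efficiency to Pareto efficiency for a multicriteria program. Their stated purpose was to prepare for statistical studies. For exact data there is now such a theory; see, for example, [3]. But an observed unit may look efficient only because it was mismeasured, and with unbounded errors the envelope of the data does not converge to the frontier.

Economists have met this difficulty by restricting the errors. The stochastic frontier model [4] is parametric. Hall and Simar [5] let the noise be small, Kneip, Simar and Van Keilegom [6] take it lognormal with unknown variance, and Florens, Simar and Van Keilegom [7] take it symmetric. These methods treat one noisy variable. For known Gaussian noise in all coordinates, Brunel, Klusowski and Yang [8] estimate a convex support at rate $\log\log n/\sqrt{\log n}$ and give a lower bound close to $1/(\log n)^2$.

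Unknown errors can sometimes be removed by using dependence among the true variables. Schennach and Hu [9] showed this for regression. The closest work to ours is that of Gassiat, Le Corff and Lehéricy [10]. They identify a multivariate signal, up to translation, under a dependence condition on its Fourier transform. Under that condition, [11] studies recovery of the whole support, with bounds of order about $1/\log n$.

We show that the multicriteria setting of [1] makes the dependence condition unnecessary. Our contrast function is the one used in [10]. The new step is to read it as a comparison of two positive measures, in which the unknown factor moves the Pareto set only by a change of units. Throughout, the errors are multiplicative and are independent of each other and of the DMU. The results are as follows.

1. The Pareto set divided by its ideal point is identified (Theorem 1). The ideal point is not identified in general. With mean-one errors and a uniqueness condition on the best DMUs, it is recovered by minimum extrapolation (Theorem 2).
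2. Under a local mass condition, the normalized DEA frontier and scores are estimable at rate $\rho_n^2$, and the normalized free disposal hull at rate $\rho_n$ (Theorem 3). The errors need have no moments, density or symmetry.
3. If in addition the errors have mean one and bounded variance, and the uniqueness condition holds with exponent $\beta$, the scores themselves are estimable at rate $\rho_n^{2\beta}$ (Theorem 4).
4. These rates are minimax when the mass exponent is at least one (greater than one for the free disposal hull) and the other class constants are not too restrictive (Theorem 5). The rates in item 2 cannot be improved even for known lognormal errors.

Section 6 treats known errors, which improves the rate of [8] to $\rho_n^2$, and errors that permit polynomial rates.

Our estimators are defined by a nonconvex search that uses the class constants, and we make no claim about computing them. Scores refer to specified production plans. The true plan of a single noisy observation is not recovered.

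## 2. Model and Definitions

Let $X\subset R^k$ be the set of DMUs. DMU $x$ has inputs $f(x)\in R^m$ and outputs $g(x)\in R^s$, with $m,s\ge1$. Put $d=m+s$ and $y(x)=(f(x),g(x))$. Products, quotients and logarithms of vectors are taken coordinatewise. We write $|\cdot|$ for the maximum norm and $d_H$ for the corresponding Hausdorff distance.

**Assumption (A1):** $y(x)$ is continuous and strictly positive.

**Assumption (A2):** $X$ is compact.

**Assumption (A3):** We observe $n$ independent copies of $Y=y(x)\,\xi$. The label $x$ is drawn from a law with support $X$ and is not observed. The errors $\xi_1,\dots,\xi_d$ are positive, and are independent of each other and of $x$.

These three assumptions are always in force. Let $P$ be the law of $y(x)$, let $S=y(X)$ be its support, and let $Q$ be the law of $\xi$. We call $(P,Q)$ a *model*. Every compactly supported law on $(0,\infty)^d$ can occur as $P$, since we may take $X=S$.

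Write $P*Q$ for the law of the product of independent vectors with laws $P$ and $Q$. The data then have law $G=P*Q$. Primes will refer to a second model.

**Definition 1.** Put $\sigma_j=-1$ for an input and $\sigma_j=1$ for an output. Write $y\preceq y'$ if $\sigma_jy_j\le\sigma_jy_j'$ for all $j$. The *Pareto set* $\mathcal E(P)$ is the set of maximal points of $S$. It is the efficient set of the multicriteria program

$$(VP)\qquad v\text{-}\min\ (f(x),-g(x))\quad\text{s.t. }x\in X .$$

The *ideal point* $a=a(P)$ lists the smallest value of each input and the largest value of each output on $S$.

**Definition 2.** Let $\mathcal D=\{v:v\preceq0\}$. The *free disposal hull* and the *DEA technology* are

$$\mathcal F(P)=S+\mathcal D,\qquad \mathcal T(P)=\operatorname{conv}S+\mathcal D .$$

The *CCR score* of a plan $y^0=(f^0,g^0)>0$ is the value of the semi-infinite program

$$(D)\quad\begin{cases}V(P;y^0)=\sup z_0\\ \text{s.t. }\ \sum_x f(x)\lambda(x)\le f^0,\quad \sum_x g(x)\lambda(x)\ge z_0g^0,\end{cases}$$

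where $\lambda\ge0$ has finite support. The *normalized* objects are

$$\mathcal F^\circ=\mathcal F/a,\qquad \mathcal T^\circ=\mathcal T/a,\qquad V^\circ(P;y^0)=V(P;ay^0).$$

Normalizing means measuring each criterion in units of its best value. For $w\ge0$ put

$$H_P(w)=\max_{y\in S}\sum_j\sigma_jw_jy_j/a_j .$$

By the separation theorem,

$$d_H(\mathcal T^\circ(P),\mathcal T^\circ(P'))=\max\Big\{|H_P(w)-H_{P'}(w)|:\ w\ge0,\ \sum_j w_j=1\Big\}.\tag{1}$$

**Lemma 1.** If all coordinates on $S$ and $S'$ are at least $1/B$, and $d_H(\mathcal T(P),\mathcal T(P'))\le\delta\le1/(2B)$, then

$$|\log V(P;y^0)-\log V(P';y^0)|\le3B\delta\quad\text{for all }y^0>0 .$$

Proof: For each $(f,g)\in S$ there is $(f',g')\in\operatorname{conv}S'$ with $f'\le(1+B\delta)f$ and $g'\ge(1-B\delta)g$. Substitute these points in a feasible solution of (D) and divide $\lambda$ by $1+B\delta$. This gives

$$V(P';y^0)\ge V(P;y^0)\,(1-B\delta)/(1+B\delta).$$

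Now exchange $P$ and $P'$. Q.E.D.

Applied to $S/a$ and $S'/a'$, the lemma also controls $V^\circ$.

## 3. Pareto Efficiency and DEA Efficiency under Errors

For a law $P$ put $\Phi_P(t)=\int e^{\mathrm i t\cdot\log y}\,dP(y)$. Let $\Pi$, $\Pi'$ and $\Pi_G$ be the products of the one-dimensional marginals of $P$, $P'$ and $G$. To compare $P$ with another compactly supported law $P'$, we use

$$A=P*\Pi',\qquad A'=P'*\Pi .\tag{2}$$

Thus $A$ is the law of $u=yv'$, where $y\sim P$ and $v'\sim\Pi'$ are independent. Likewise $A'$ is the law of $u=y'v$.

**Lemma 2.** Let $G=P*Q$. Then:

(i) $\Phi_G\Phi_{\Pi'}-\Phi_{P'}\Phi_{\Pi_G}=\Phi_Q(\Phi_A-\Phi_{A'})$.

(ii) The support of $A$ contains $a'S$, and each of its points $u$ satisfies $u\preceq a'y$ for some $y\in S$.

(iii) If $u=yv'$ with $y\in S$ and $v'\in\operatorname{supp}\Pi'$, then $|y_i-a_i|\le|u_i-a_ia_i'|/a_i'$ for every $i$.

Statements (ii) and (iii) also hold for $A'$, with the two laws exchanged.

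Proof: Since $Q$ is a product law, $\Phi_{\Pi_G}=\Phi_\Pi\Phi_Q$. Together with $\Phi_G=\Phi_P\Phi_Q$ this gives (i).

The support of $\Pi'$ is a product set, so $a'$ belongs to it and is its greatest element under $\preceq$. The support of $A$ consists of all products $yv'$ with $y\in S$ and $v'\in\operatorname{supp}\Pi'$. For such products $yv'\preceq ya'\preceq aa'$, which gives (ii) and (iii). Q.E.D.

**Theorem 1.** If two models $(P,Q)$ and $(P',Q')$ give the same law of the data, then

$$\mathcal E(P)/a=\mathcal E(P')/a'.$$

Hence they have the same $\mathcal F^\circ$, $\mathcal T^\circ$ and $V^\circ$.

Proof: Since $G=P'*Q'$, the left side of Lemma 2(i) vanishes. The function $\Phi_Q$ has no zero near the origin, so $\Phi_A=\Phi_{A'}$ there. Both functions are entire, and therefore $A=A'$.

By Lemma 2(ii), the maximal points of the common support form the set $a'\mathcal E(P)$, and also the set $a\,\mathcal E(P')$. Divide by $aa'$. The last assertion follows because every point of the compact set $S$ is dominated by a point of $\mathcal E(P)$. Q.E.D.

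The ideal point cannot be recovered in general, even if the errors have mean one. Let $R$ be a compactly supported product law with means one. The models $(P*R,Q)$ and $(P,R*Q)$ give the same data, while their ideal points differ by the factor $a(R)$. The next assumption excludes such factors from the true law.

**Assumption (A4):** For each $j$ there is $i\ne j$ such that $y_j$ takes a single value $b_j$ on $\{y\in S:y_i=a_i\}$.

This holds whenever two of the $d$ criteria each have a unique best DMU.

**Theorem 2.** Let $(P,Q)$ and $(P',Q')$ give the same law of the data, and let all errors have mean one. If $P$ satisfies (A4), then $a\preceq a'$. Consequently

$$\mathcal F(P)\subset\mathcal F(P'),\qquad\mathcal T(P)\subset\mathcal T(P'),\qquad V(P;\cdot)\le V(P';\cdot).$$

Equality holds if $P'$ also satisfies (A4).

Proof: The laws $P$ and $P'$ have the same mean $\mu$, and $A=A'$ as above. Fix $j$ and take $i$ from (A4). Condition on the event $|u_i-a_ia_i'|\le\delta$, which has positive probability, and let $\delta\to0$.

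Under $A$, Lemma 2(iii) forces $y_i\to a_i$, and hence $y_j\to b_j$, uniformly. The factor $v_j'$ remains independent of $y$. So the conditional mean of $u_j$ tends to $\mu_jb_j$.

Under $A'$ the same conditional mean is $\mu_j$ times that of $y_j'$, and $y_i'\to a_i'$ uniformly. Let $b_j'$ be the best value of criterion $j$ on $\{y'\in S':y_i'=a_i'\}$. Compactness gives $\sigma_jb_j\le\sigma_jb_j'$.

Both $b_j$ and $b_j'$ are the best values of criterion $j$ among Pareto points that are best in criterion $i$. By Theorem 1, $b_j/a_j=b_j'/a_j'$. Hence $\sigma_ja_j\le\sigma_ja_j'$.

Finally, each $y\in\mathcal E(P)$ satisfies $y\preceq ya'/a\in\mathcal E(P')$. This gives the inclusions and the inequality. The equality case follows by symmetry. Q.E.D.

The equality case is close to the identification result of [10]. The one-sided conclusion shows that the minimum extrapolation principle of Banker, Charnes and Cooper [12] survives errors of unknown distribution.

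## 4. Case of a Finite Number of Observed DMUs

Fix $B>1$, $\alpha>0$, $0<c\le1$ and $M\ge1$.

**Assumption (A5):** $S\subset[1/B,B]^d$, and

$$P(|y-y^*|\le t)\ge ct^\alpha\quad\text{for all }y^*\in S,\ 0<t\le1 .$$

Let $\mathcal P$ be the class of such laws. For example, (A5) holds with $\alpha=k$ and suitable $B,c$ when $X$ is a convex body, $y$ is Lipschitz, and the label density is bounded below.

**Assumption (A6):** Assumption (A4) holds, with $|y_j-b_j|\le B|y_i-a_i|^\beta$ on $S$, where $0<\beta\le1$.

Let $\mathcal P_\beta$ be the class of laws in $\mathcal P$ that satisfy (A6). For Lipschitz $y$, a criterion that falls off quadratically from its best label gives $\beta=1/2$. A linear fall gives $\beta=1$.

Let $\mathcal Q$ be the class of product laws with $Q(|\log\xi_j|>M)\le1/8$ for all $j$. Every error law belongs to $\mathcal Q$ for some $M$. Let $\mathcal Q^*$ be the subclass with $E\xi_j=1$ and $E\xi_j^2\le M$.

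Below, $C$ denotes constants that depend only on $d,B,\alpha,c,M$, and "large $n$" has the same meaning.

Let $\|\cdot\|$ be the $L^2$ norm for the product of $d$ standard Cauchy laws. Let $G_n$ be the empirical law of the data, $\Pi_n$ the product of its marginals, and $\bar Y$ its mean.

**Definition 3.** Put

$$\mathcal C_n=\{P'\in\mathcal P:\ \|\Phi_{G_n}\Phi_{\Pi'}-\Phi_{P'}\Phi_{\Pi_n}\|\le n^{-1/4}\}.$$

The estimator $\hat P$ is any member of $\mathcal C_n$. The *minimum extrapolation estimator* $\hat P^*$ solves, to within $1/n$,

$$\begin{cases}\inf\ \sum_j\sigma_ja_j(P')\\ \text{s.t. }\ P'\in\mathcal C_n,\quad\big|\int y\,dP'-\bar Y\big|\le n^{-1/4}.\end{cases}$$

If a constraint set is empty, the estimator is an arbitrary member of $\mathcal P$.

Neither estimator uses $Q$, $M$ or $\beta$. For measurability, choose from a fixed countable subset of $\mathcal P$ that is dense for weak convergence together with Hausdorff convergence of supports. This does not affect the proofs, because on the events used below $P$ meets the constraints with half the tolerance.

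Put

$$D_n=\|\Phi_{G_n}-\Phi_G\|+\|\Phi_{\Pi_n}-\Phi_{\Pi_G}\| .$$

At each frequency an empirical characteristic function has variance at most $1/n$, so $ED_n\le(d+1)n^{-1/2}$. Hence the event $\Omega_n=\{D_n\le n^{-1/4}/2\}$ has probability at least $1-2(d+1)n^{-1/4}$.

On $\Omega_n$, Lemma 2(i) shows that $P\in\mathcal C_n$. It also shows that for every $P'\in\mathcal C_n$ the pair (2) satisfies

$$\|\Phi_Q(\Phi_A-\Phi_{A'})\|\le2n^{-1/4}.\tag{3}$$

Moreover, $A$ and $A'$ are supported in the box $[B^{-2},B^2]^d$. Apply (A5) to $y$ and to each of the $d$ independent factors $v_j'$. We get

$$A(|u-u^*|\le t)\ge\big(c(t/2B)^\alpha\big)^{d+1}\quad\text{for }u^*\in\operatorname{supp}A,\ 0<t\le1,\tag{4}$$

and likewise for $A'$.

Call a pair of laws on this box *admissible* if both satisfy (4) and the pair satisfies (3) for some $Q\in\mathcal Q$. For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients.

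**Lemma 3.** Put $N=\lfloor\log n/(8\log\log n)\rfloor$. There is a constant $\kappa>0$ such that, for large $n$ and every admissible pair,

$$\Big|\int p\,d(A-A')\Big|\le Ce^{-N}\|p\|_1$$

whenever $p$ is a polynomial in $u$, or in $\log u$, of degree at most $\kappa N/d$.

Proof: Put $\nu=1/(2M)$, $L=2\log B$ and

$$\Psi(\zeta)=\int e^{\zeta\cdot\log u}\,d(A-A'),\qquad\zeta\in\mathbb C^d .$$

On the cube $|t|\le\nu$, each factor of $\Phi_Q$ has real part at least $\frac78\cos\frac12-\frac18>\frac12$. By (3), the root mean square of $\Psi(\mathrm it)$ over this cube is at most $Cn^{-1/4}$.

Let $\Psi_N$ be the Taylor polynomial of $\Psi$ of total degree less than $N$, and let $|\zeta|_1=\sum_j|\zeta_j|$. If $eL|\zeta|_1\le N/2$, then

$$|\Psi(\zeta)-\Psi_N(\zeta)|\le2\sum_{l\ge N}\frac{(L|\zeta|_1)^l}{l!}\le4\Big(\frac{eL|\zeta|_1}{N}\Big)^N.\tag{5}$$

So the root mean square of $\Psi_N(\mathrm it)$ over the cube is at most

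$$\Gamma=Cn^{-1/4}+4(eLd\nu/N)^N .$$

Expand $\Psi_N(\mathrm it)$ in products of orthonormal Legendre polynomials in the variables $t_j/\nu$. There are at most $2^{N+d}$ terms, and each coefficient has modulus at most $\Gamma$. By Laplace's integral formula, the orthonormal polynomial of degree $l$ has modulus at most $(6\max(1,|z|))^l$ at any complex $z$.

Take $\kappa=\min\{1,1/(12e^2Ld)\}$. For $|\zeta|_1\le\kappa N$ and large $n$,

$$|\Psi_N(\zeta)|\le2^d(12\kappa N/\nu)^N\Gamma\le C(12N/\nu)^Nn^{-1/4}+2^{d+2}e^{-N}.$$

For large $n$ we have $12eN/\nu\le\log n$, and also $(\log n)^N\le n^{1/8}$. With (5) this yields

$$|\Psi(\zeta)|\le Ce^{-N}\quad\text{for }|\zeta|_1\le\kappa N .$$

The integral of the monomial $u^\gamma$ is $\Psi(\gamma)$, and that of $(\log u)^\gamma$ is $\partial^\gamma\Psi(0)$. Apply Cauchy's estimate on the polydisc of radius $\kappa N/d$ to the latter, and use $\gamma!\le(\kappa N/d)^{|\gamma|_1}$. Both integrals are at most $Ce^{-N}$ in modulus. Q.E.D.

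The next lemma uses the growth of Chebyshev polynomials just outside their interval. The same device appears in the analysis of the Lanczos method [13].

**Lemma 4.** For each $C_1$ there is $C_2\ge1$ such that the following holds for large $n$ and every admissible pair, with $\varepsilon=C_2\rho_n^2$. Let $\psi$ be a polynomial of degree at most two, in $u$ or in $\log u$, with $\|\psi\|_1\le C_1$. Let $h$ be its maximum on $\operatorname{supp}A$.

(i) The maximum of $\psi$ on $\operatorname{supp}A'$ differs from $h$ by at most $2\varepsilon$.

(ii) If $\psi$ is a polynomial in $u$, there is a function $q\ge0$, depending on $u$ only through $\psi$, such that $q\le1$ on the part of the box where $\psi\le h-2\varepsilon$, and

$$\int q\,dA\ge\frac3\varepsilon,\qquad\Big|\int q\,d(A-A')\Big|\le1,\qquad\Big|\int u_jq\,d(A-A')\Big|\le1\quad\text{for all }j.$$

Proof: Let $\Lambda\ge1$ bound the oscillation on the box of all such $\psi$. With $T_K$ the Chebyshev polynomial, put

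$$q=T_K\big(1+2(\psi-h+2\varepsilon)/\Lambda\big)^2 .$$

Then $q\le1$ where $\psi\le h-2\varepsilon$.

The degree of $q$ is at most $4K$. Also $\|q\|_1\le C_3^K$ for a constant $C_3$ independent of $\varepsilon\le1$. Choose $K=\lfloor\kappa'N\rfloor$ with $\kappa'>0$ small. Lemma 3 then gives $|\int q\,d(A-A')|\le1$ for large $n$. When $\psi$ is a polynomial in $u$, it gives the same bound for $u_jq$.

We have $T_K(1+2z^2)\ge\frac12(1+2z)^K\ge\frac12e^{Kz}$ for $0\le z\le1$. Therefore $q\ge\frac14\exp(2K\sqrt{\varepsilon/\Lambda})$ where $\psi\ge h-\varepsilon$. Since $\psi$ is Lipschitz on the box, (4) gives

$$\int q\,dA\ge c'\varepsilon^{(d+1)\alpha}\exp\big(2K\sqrt{\varepsilon/\Lambda}\big)$$

for a constant $c'>0$. Now $K\sqrt\varepsilon$ is of order $\sqrt{C_2}\,\log\log n$, while $\log(1/\varepsilon)\le2\log\log n$. For $C_2$ large, the right side is thus at least $3/\varepsilon$. This proves (ii).

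In either case $\int q\,dA'>1$, so $\psi>h-2\varepsilon$ somewhere on $\operatorname{supp}A'$. Exchanging $A$ and $A'$ proves (i). Q.E.D.

**Theorem 3.** Let $P\in\mathcal P$ and $Q\in\mathcal Q$. For large $n$, with probability at least $1-Cn^{-1/4}$, every $\hat P\in\mathcal C_n$ satisfies

$$d_H(\mathcal T^\circ(\hat P),\mathcal T^\circ(P))\le C\rho_n^2,\qquad d_H(\mathcal F^\circ(\hat P),\mathcal F^\circ(P))\le C\rho_n,$$

$$\sup_{y^0>0}|\log V^\circ(\hat P;y^0)-\log V^\circ(P;y^0)|\le C\rho_n^2 .$$

Proof: Work on $\Omega_n$ and put $P'=\hat P$. For $w\ge0$ with $\sum w_j=1$, take

$$\psi(u)=\sum_j\sigma_jw_ju_j/(a_ja_j').$$

By Lemma 2(ii), its maxima on the supports of $A$ and $A'$ are $H_P(w)$ and $H_{P'}(w)$. Lemma 4(i) and (1) give the first bound. Lemma 1 then gives the third.

Next take $\psi(u)=-\sum_j(u_j-u_j^*)^2$ with $u^*\in\operatorname{supp}A$. By Lemma 4(i), $u^*$ is within $\sqrt{2\varepsilon}$ of $\operatorname{supp}A'$. The same holds with $A$ and $A'$ exchanged. Lemma 2(ii) shows that

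$$\mathcal F^\circ(P)=(\operatorname{supp}A)/(aa')+\mathcal D,\qquad\mathcal F^\circ(P')=(\operatorname{supp}A')/(aa')+\mathcal D .$$

The second bound follows. Q.E.D.

**Theorem 4.** Let $P\in\mathcal P_\beta$ and $Q\in\mathcal Q^*$. For large $n$, with probability at least $1-Cn^{-1/4}$,

$$d_H(\mathcal T(\hat P^*),\mathcal T(P))\le C\rho_n^{2\beta},\qquad\sup_{y^0>0}|\log V(\hat P^*;y^0)-\log V(P;y^0)|\le C\rho_n^{2\beta}.$$

Proof: Let $\mu$ be the mean of $P$. By Chebyshev's inequality we may assume that $\Omega_n$ holds and that $|\bar Y-\mu|\le n^{-1/4}/2$. Then $P$ is feasible for the program in Definition 3. Put $P'=\hat P^*$. Its mean $\mu'$ satisfies $|\mu'-\mu|\le2n^{-1/4}$.

Fix $j$ and take $i$ from (A6). We first show that

$$\sigma_j(a_j-a_j')\le C\varepsilon^\beta.\tag{6}$$

Apply Lemma 4(ii) to $\psi(u)=\sigma_iu_i$, whose maximum is $h=\sigma_ia_ia_i'$. Reweight the law of $(y,v')$ by $q(yv')$ and the law of $(y',v)$ by $q(y'v)$, and normalize both. Denote the resulting expectations by $\tilde E$.

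Both normalizing constants are at least $2/\varepsilon$. Hence the event $\psi\le h-2\varepsilon$ has probability at most $\varepsilon$ under each reweighted law. By Lemma 2(iii) and (A6),

$$\tilde Ey_j=b_j+O(\varepsilon^\beta),\qquad\tilde Ey_i'=a_i'+O(\varepsilon).$$

The weight depends only on coordinate $i$, and $i\ne j$. So the two reweighted means of $u_j$ are $\mu_j'\tilde Ey_j$ and $\mu_j\tilde Ey_j'$. By Lemma 4(ii) they differ by $O(\varepsilon)$. It follows that

$$\tilde Ey_j'=b_j+O(\varepsilon^\beta).$$

Let $w$ have entries $w_i=1$ and $w_j=\tau=\varepsilon^{1-\beta}/B^3$, and zeros elsewhere. Since $\tilde Ey'\in\operatorname{conv}S'$,

$$H_{P'}(w)\ge\sigma_i+\tau\sigma_jb_j/a_j'-C\varepsilon .$$

On the other hand, (A6) with $t=|y_i-a_i|$ gives

$$H_P(w)\le\sigma_i+\tau\sigma_jb_j/a_j+\sup_{t\ge0}\frac{\varepsilon^{1-\beta}t^\beta-t}{B}\le\sigma_i+\tau\sigma_jb_j/a_j+\varepsilon .$$

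By Theorem 3 and (1), $H_{P'}(w)\le H_P(w)+C\varepsilon$. Hence

$$\tau\,\sigma_jb_j\,(1/a_j'-1/a_j)\le C\varepsilon,$$

which proves (6).

Since $P$ is feasible, $\sum_j\sigma_j(a_j'-a_j)\le1/n$. Together with (6) for all $j$, this gives $|a'-a|\le C\varepsilon^\beta$. Now use $\mathcal T=a\mathcal T^\circ$, Theorem 3 and Lemma 1. Q.E.D.

## 5. Optimality of the Rates

The lower bounds use the standard method of matching moments; see, for example, [14]. Put $K=\lceil4\log n/\log\log n\rceil$. Let $Q_0$ be the law of independent errors with $\log\xi_j\sim N(-\frac12,1)$, so that each has mean one.

**Lemma 5.** Suppose that $\log y$ lies in a fixed bounded set under $P_0$ and $P_1$, and has the same moments up to order $K$ under both. Then the total variation distance between $n$-samples from $P_0*Q_0$ and $P_1*Q_0$ tends to zero.

Proof: Let $\chi$ be the difference of the two laws of $\log y$. It is supported in a Euclidean ball of some fixed radius $R_0$ about the origin. Let $\varphi$ be the standard normal density, and let $\chi\star\varphi$ be the additive convolution. By the Cauchy–Schwarz inequality,

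$$\Big(\int|\chi\star\varphi|\Big)^2\le\int\frac{(\chi\star\varphi)^2}{\varphi}=\iint e^{z\cdot z'}d\chi(z)\,d\chi(z')\le4\sum_{l>K}\frac{R_0^{2l}}{l!}=n^{-4+o(1)} .$$

The distance for $n$ observations is at most $n$ times the distance for one. Q.E.D.

Let $\omega$ be the arcsine law on $[0,1]$. Its density is at least $2/\pi$.

**Lemma 6.** Let $\gamma>1/2$, $\tau=(2\gamma-1)/4$ and $\eta=(\tau\log K/K)^2$. For large $n$ there is a law $\omega'$ on $\{-\eta\}\cup[0,1]$ that has the same first $K$ moments as $\omega$ and satisfies $\omega'\ge\omega/2$ and $\omega'\{-\eta\}=\eta^\gamma$.

Proof: Put

$$J(z)=1+2\sum_{l=1}^KT_l(1+2\eta)\,T_l(1-2z).$$

By orthogonality, $\int pJ\,d\omega=p(-\eta)$ for polynomials $p$ of degree at most $K$. On $[0,1]$,

$$|J|\le(2K+1)e^{2K\sqrt\eta}\le3K^{1+2\tau},$$

so $\eta^\gamma\max|J|\to0$. Take $\omega'=(1-\eta^\gamma J)\,\omega+\eta^\gamma\delta_{-\eta}$. Q.E.D.

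Note that $\eta$ is of order $\rho_n^2$. Let $\mathbf 1$ be the plan with all coordinates equal to one.

**Theorem 5.** Let $B\ge8$, $M\ge3$ and $\alpha\ge1$, and let $c$ be small enough in terms of $d$ and $\alpha$. In each case below there is $c'>0$ with the following property. For large $n$, every estimator has error at least $c'r_n$, with probability at least $1/3$, under some model of the stated class.

(i) The class is $P\in\mathcal P_1$, $Q=Q_0$. The target is any one of $\log V^\circ(P;\mathbf 1)$, $\log V(P;\mathbf 1)$, $\mathcal T^\circ(P)$, $\mathcal T(P)$. The rate is $r_n=\rho_n^2$.

(ii) The class is $P\in\mathcal P$, $Q=Q_0$, with $\alpha>1$. The target is $\mathcal F^\circ(P)$. The rate is $r_n=\rho_n$.

(iii) The class is $P\in\mathcal P_\beta$, $Q\in\mathcal Q^*$. The target is $\log V(P;\mathbf 1)$ or $\mathcal T(P)$. The rate is $r_n=\rho_n^{2\beta}$.

Proof: In each case we give two models whose samples are asymptotically indistinguishable and whose targets differ by at least a constant times $r_n$. The conclusion then follows from the usual two-point testing bound. By Lemma 1, a separation of scores implies a separation of technologies.

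Write $[z,z']$ for the plan with all inputs $e^z$ and all outputs $e^{z'}$. For a law on such plans, $V(P;\mathbf 1)$ is the maximum of $e^{z'-z}$ on the support.

We first check the mass condition. With $\gamma=1$, both $\omega$ and $\omega'$ give mass at least $t/(2\pi)$ to the ball of radius $t\le1$ about any support point. At $-\eta$, use the atom when $t\le2\eta$ and the interval $[0,t/2]$ otherwise. The laws in (i) and (iii) are mixtures of atoms and Lipschitz images of $\omega$ or $\omega'$, with weights bounded below. They therefore satisfy (A5).

(i) Take $\gamma=1$. Let $P_0$ give weight $1/2$ to the law of $[z,0]$ with $z\sim\omega$, and weight $1/4$ to each of $[-1,-2]$ and $[2,1]$. Define $P_1$ in the same way with $\omega'$.

Both laws have ideal point $[-1,1]$. The best inputs and the best outputs are attained at the two isolated atoms, so (A6) holds with $\beta=1$ and $B=8$. Lemma 5 applies. The largest ratios of output to input are $1$ and $e^\eta$, so both logarithmic scores differ by $\eta$.

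(ii) Take $\gamma=\alpha/2$. Let $P_0$ and $P_1$ be the laws of $[t,t]$, where $t=\pm\sqrt{z+\eta}$ with a fair sign, and $z\sim\omega$ or $z\sim\omega'$ respectively.

Odd moments of $t$ vanish, and even moments agree up to order $2K$. Under both laws, $|t|$ has density at least $1/\pi$ on $[\sqrt\eta,\sqrt{1+\eta}]$. Under $P_1$ there is also an atom of mass $(\sqrt\eta)^\alpha$ at $t=0$. Thus (A5) holds and Lemma 5 applies.

The two ideal points coincide, and $\mathbf 1\in\mathcal F(P_1)$. Every point of $\mathcal F(P_0)$ has inputs at least $e^{\sqrt\eta}$ or outputs at most $e^{-\sqrt\eta}$. So the normalized hulls differ by at least a constant times $\sqrt\eta$.

(iii) Take $\gamma=1$ and $\theta=\eta^\beta$. Let $P_0$ give weight $1/2$ to the law of $[z,0]$ with $z\sim\omega$, and weight $1/2$ to $[2,1]$. Let $R$ be the product law whose input coordinates equal one and whose output coordinates equal $1\pm\theta$ with equal probabilities.

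The law $P_0*R$ consists of $2^s$ arcs and $2^s$ atoms. One of the arcs is the law of $[z,\log(1+\theta)]$ with $z\sim\omega$. Replace $\omega$ by $\omega'$ on that arc, and call the result $P_1$.

Compare the models $(P_0,R*Q_0)$ and $(P_1,Q_0)$. Both error laws lie in $\mathcal Q^*$ for large $n$. The first model gives the same data as $(P_0*R,Q_0)$, so Lemma 5 applies. The scores satisfy

$$V(P_0;\mathbf 1)=1,\qquad V(P_1;\mathbf 1)\ge1+\theta .$$

It remains to check (A6).

- For an input $j$, let $i$ be the first output. In both laws the best value of $y_i$ is attained only where all inputs equal $e^2$. Every support point with other inputs falls short of that value by at least one. Since $e^2<8$, (A6) holds.
- For an output $j$, let $i$ be the first input. Under $P_0$ the outputs are constant on the arc. Under $P_1$ the best input is attained only at $[-\eta,\log(1+\theta)]$. Every other point of the arcs has $|y_i-a_i|\ge\eta/2$, and hence
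$$|y_j-b_j|\le2\theta\le4|y_i-a_i|^\beta .$$
In both laws the atoms with inputs $e^2$ have $|y_i-a_i|\ge1$ and $|y_j-b_j|\le8$. Q.E.D.

The DMU sets in this proof are one-dimensional, so a low label dimension does not by itself improve the rates.

## 6. Two Special Classes of Errors

**Theorem 6.** Let $P\in\mathcal P$ and $Q\in\mathcal Q$. Each of the following holds for large $n$ with probability at least $1-Cn^{-1/4}$.

(i) Suppose $Q$ is known. Then $P$ itself, and every $P'\in\mathcal P$ with $\|\Phi_{G_n}-\Phi_{P'}\Phi_Q\|\le n^{-1/4}$, satisfy this constraint and

$$d_H(\operatorname{conv}S',\operatorname{conv}S)+d_H(\operatorname{conv}\log S',\operatorname{conv}\log S)\le C\rho_n^2 .$$

(ii) Suppose $Q$ is unknown but $|\Phi_Q(t)|\ge c_1\prod_j(1+|t_j|)^{-r}$ for some $c_1>0$ and $r\ge0$. Then the estimator $\hat P$ of Definition 3 recovers $\mathcal F^\circ$ and $\mathcal T^\circ$ to within $Cn^{-\gamma}$, where

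$$\frac1\gamma=4\big((d+1)\alpha+d(r+1)\big).$$

Here $C$ may also depend on $c_1$ and $r$.

Proof: (i) On $\Omega_n$ the law $P$ meets the constraint, and $(P,P')$ is an admissible pair. Apply Lemma 4(i) to linear functions of $u$ and of $\log u$. This bounds the differences of the support functions.

(ii) Work on $\Omega_n$ with $P'=\hat P$. Suppose that a point of $\operatorname{supp}A$ is at distance more than $\delta\le1$ from $\operatorname{supp}A'$, in logarithmic coordinates. Take a fixed smooth nonnegative bump function, rescaled to vanish outside the $\delta$-ball about that point and to equal one on the $\delta/2$-ball.

By (4), its integral against $A-A'$ is at least a constant times $\delta^{(d+1)\alpha}$. By Fourier inversion, the Cauchy–Schwarz inequality and (3), the same integral is at most $Cn^{-1/4}\delta^{-d(r+1)}$. Hence $\delta\le Cn^{-\gamma}$.

Exchange $A$ and $A'$, and conclude for $\mathcal F^\circ$ as in Theorem 3. Taking convex hulls does not increase the Hausdorff distance, so the bound holds for $\mathcal T^\circ$ too. Q.E.D.

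In logarithmic coordinates, part (i) covers additive spherical Gaussian noise and uniform laws on convex bodies of bounded size whose inradius is bounded below. This is the problem of [8]. Part (ii) shows that the logarithmic rates come from the smoothness of the errors. We do not claim that its exponent is optimal.

By Theorems 3 to 6, ignorance of the error law costs nothing in the minimax rate for the normalized frontier. For the scores themselves, it changes the rate from $\rho_n^2$ to $\rho_n^{2\beta}$.
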